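\documentclass[draftclsnofoot, onecolumn, 12pt]{IEEEtran}
\usepackage{amssymb, amsmath, paralist}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\GG{\mathbb{G}}
\def\XX{\mathbb{X}}
\def\TT{\mathbb{T}}
\def\mse{\mathsf{mse}}
\def\tr{\operatorname{tr}}

\begin{document}
\title{Network tracking capacity under local linear design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how unstable a linear system can be if it is to be tracked by a large network that communicates once per time step. The Network Tracking Capacity (NTC) of Khan and Jadbabaie gives a sufficient condition without a converse, and later work showed that bounded error is attainable for every observable system. We prove that a finite, sharp capacity reappears when the error is measured against the number of agents,~$N$. In our model, a bounded number of agents sense, know the network, and may process data in any way. The others run a linear time-invariant rule that does not depend on~$N$. The stored variables are subject to noise of arbitrarily small fixed variance, and all of them count in the error.

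Consider networks that cover a fixed graph with growth rate~$g>1$, where~$g=\Delta-1$ for~$\Delta$-regular networks. We show that the capacity of the optimally expanding covers is exactly~$\sqrt g$. If the spectral radius of the system is below~$\sqrt g$, one rule gives a mean squared error polynomial in~$N$ on all of them. If it is above~$\sqrt g$, then for every rule, with arbitrary matrix weights and any fixed memory, rewiring~$N^\delta$ links of a locally tree-like cover forces an error of~$\exp(N^{c})$ while preserving optimal expansion. For rules built on a symmetric consensus matrix, no rewiring is needed and the topology is arbitrary. The threshold is then given by the Green's function of the limiting spectrum. The error is at least~$\exp(cN)$ above it, and can be made polynomial below it when the spectrum has no outliers.
\end{abstract}

\section{Introduction}\label{intro}
Khan and Jadbabaie~\cite{kj} proposed that a sparse network with one information exchange per time step can follow only dynamics of limited instability, in analogy with the capacity of a channel. Their \emph{Network Tracking Capacity} (NTC) is a two-norm condition under which a consensus-plus-innovations estimator has bounded mean squared error (MSE). Das and Moura~\cite{dm} extended the condition to matrix weights. Neither work proves a converse, and for bounded MSE no general converse exists. Park and Martins~\cite{pm} showed that suitable consensus weights, with dynamic compensation at the sensors, stabilize the error for every observable system on a connected network. See also~\cite{ms,bc14}.

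These results leave open what it costs to track beyond the supposed capacity. We show that the cost undergoes a phase transition. For a system with process noise, propagation delay alone makes the MSE polynomial in the number of agents,~$N$, so polynomial error is the natural goal. We determine when it can be reached by a \emph{locally designed} estimator. This means that all but a few agents run a linear time-invariant rule of fixed order, chosen without reference to the size of the network or the position of the sensors. The few remaining agents are unrestricted. We include a small noise in all stored variables and count all of them in the error. Let~$a$ denote the spectral radius of the system matrix.

\emph{Firstly}, we treat rules in which an agent sees its neighbors through a symmetric consensus matrix. If the eigenvalue distribution of this matrix has a limit with support~$\Sigma$, the threshold is an explicit number~$C(\Sigma)$ (Theorem~\ref{th_cons}). For~$a>C(\Sigma)$, every such rule has MSE at least~$\exp(cN)$, whatever the sensors do. This includes the observers of~\cite{kj} and~\cite{pm} with symmetric weights. For~$a<C(\Sigma)$, polynomial MSE is attainable if there are no outlying eigenvalues.

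\emph{Secondly}, and mainly, we drop the consensus structure. Agents come in finitely many types, and each type may apply a different matrix to each of its links. The networks on which such a rule can run are the covers of a fixed graph. If~$g$ is the growth rate of that graph, then the capacity of its optimally expanding covers is exactly~$\sqrt g$ (Theorem~\ref{th_loc}). The converse here is a worst-case statement: every tree-like cover is a few rewired links away from one on which the error is superpolynomial.

The difficulty in the second result is that the network matrix is not normal, so growth of its powers does not imply unstable modes. We use traces instead. Unbiasedness forces the closed walks of length~$k$ in the fixed graph to carry a total weight of about~$a^k$. These walks follow about~$g^k$ cycles, and about~$g^{k/2}$ of the cycles can be planted in the network so that all of them pass through one link. Switching that link then changes a trace by about~$(a/\sqrt g)^k$. A Bode-type inequality shows that many such links are incompatible with a moderate MSE.

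Exact stability conditions are known for particular observer structures with scalar coupling gains~\cite{fv}. The recent comparison~\cite{zhao} of single time-scale designs leaves necessary conditions to future work. Limits of local feedback in large networks have been obtained for marginally stable dynamics, on lattices~\cite{bjmp} and on graphs whose algebraic connectivity vanishes~\cite{tbs}. Our limits apply to the best expanders. They are related to the Alon--Boppana bound~\cite{nilli}, whose matrix-weighted form in~\cite{bcol} is for self-adjoint operators. McKenzie~\cite{mck} proved such a bound for one non-normal operator, the non-backtracking matrix, also by way of a log-determinant. Our argument handles every local operator, at the price of rewiring.

Several ingredients are borrowed. The cost of unstable poles is classical~\cite{bmf}, as is the role of Green's functions in polynomial iterations~\cite{dtt}. Averaging along non-backtracking walks is studied in~\cite{bbg}, and covers as a model of local knowledge go back to~\cite{ang}. Gluing the leaves of trees and modifying expanders at well-separated places appear in~\cite{ags,alon}. The use of Markov's inequality to isolate the first-order term of an expected trace follows~\cite{cgtv}.

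Sections~\ref{prelim} and~\ref{ps} give the notation and the problem. Section~\ref{perf} derives performance limits, and Section~\ref{des} constructs estimators. Sections~\ref{cons} and~\ref{loc} prove the two capacity theorems. Section~\ref{exam} contains examples, and Section~\ref{conc} concludes.

\section{Preliminaries}\label{prelim}
We write~$\|\cdot\|$ for the two-norm,~$\rho(\cdot)$ for the spectral radius, and~$\log^+=\max(\log,0)$. The letter~$c$ denotes positive constants that do not depend on~$N$ and may change from line to line.

\emph{System model}: The state~$\mb x_k\in\mathbb R^n$ and the observations of the agents that carry a sensor obey
\begin{equation*}
\mb x_{k+1}=A\mb x_k+\mb v_k,\qquad \mb y^i_k=H_i\mb x_k+\mb r^i_k .
\end{equation*}
The matrix~$A$ and the list of sensors stay fixed as~$N$ grows, and the sensors are collectively observable. All noise sequences are zero-mean, i.i.d.\ in time, and independent of each other and of the initial conditions. Noises and initial conditions have finite second moments.

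\emph{System instability}: We measure instability by~$a\triangleq\rho(A)$.

\emph{Network connectivity}: The~$N$ agents communicate over an undirected graph~$\GG$, and~$\mc N_i$ consists of~$i$ and its neighbors. A \emph{dart} is an ordered pair of adjacent vertices.

A \emph{template} is a finite connected simple graph~$\XX$ that has minimum degree at least two and is not a cycle. Its~$|\XX|$ vertices are called \emph{types}, and~$\Delta$ is its maximum degree. The network~$\GG$ is a \emph{cover} of~$\XX$ if its agents carry types, and an agent of type~$p$ has exactly one neighbor of each type adjacent to~$p$ and no other neighbors. A cover has~$N/|\XX|$ agents of each type. The universal cover is an infinite tree,~$\TT$.

A \emph{typed matrix}~$\Phi$ is a family of real blocks~$\Phi_{pp'}$, indexed by equal or adjacent types. On a cover it defines a matrix~$\Phi_\GG$, whose block~$(i,j)$ is given by the types of~$i$ and~$j$ if~$j\in\mc N_i$, and is zero otherwise. A vector is \emph{new} if its blocks sum to zero over each type. The new vectors and the vectors that are constant on each type are orthogonal complements. Both spaces are invariant under~$\Phi_\GG$, which acts on the second as~$\Phi_\XX$.

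The non-backtracking matrix acts on functions of darts by~$(\mc Bf)(i,j)=\sum_{l\sim j,\,l\ne i}f(j,l)$. It is a typed matrix if agent~$i$ stores the entries~$f(i,\cdot)$. The matrix~$\mc B_\XX$ is irreducible, and its Perron eigenvalue~$g>1$ is the \emph{growth rate} of~$\XX$. The number of non-backtracking walks of length~$t$ in~$\XX$ is~$O(g^t)$. By~\cite{afh},
\begin{equation}\label{afh}
\lim_{t\to\infty}\|\mc B_\TT^t\|^{1/t}=\sqrt g .
\end{equation}

\emph{Expansion}: A sequence of covers with~$N\to\infty$ is \emph{optimally expanding} if
\begin{equation}\label{opt}
\limsup_{N\to\infty}\big\|\Phi_\GG^t|_{\rm new}\big\|\le\|\Phi_\TT^t\|
\end{equation}
for every typed matrix~$\Phi$ and every~$t\ge 1$. For a~$\Delta$-regular template, this includes the Ramanujan bound~$2\sqrt{\Delta-1}+o(1)$ on the new adjacency eigenvalues. The sequence is \emph{tree-like} if, for some~$c$ and all large~$N$, the ball of radius~$c\log N$ induces a tree around all but at most~$\sqrt N$ agents.

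Sequences with both properties exist for every template. Join the agents of adjacent types by independent, uniformly random perfect matchings. By the strong asymptotic freeness theorem of Bordenave and Collins~\cite{bcol}, the norm on the left of~\eqref{opt} converges in probability to the right-hand side, and it suffices to test countably many~$\Phi$. Exposing links one at a time shows that a given ball of radius~$L$ contains a cycle with probability~$O(\Delta^{2L}/N)$. Typical random covers therefore form such a sequence.

\section{Problem formulation: Locally designed estimators}\label{ps}
Agent~$i$ keeps a register~$\mb z^i_k$ with at most~$m$ real entries, where~$m$ is fixed. Once per step, it reads its neighbors and updates
\begin{equation}\label{est}
\mb z^i_{k+1}=\sum_{j\in\mc N_i}\Phi_{ij}\mb z^j_k+\mb u^i_k+\mb d^i_k,\qquad \widehat{\mb x}^i_k=E_i\mb z^i_k .
\end{equation}
The stacked noise~$\mb d_k$ has covariance~$\sigma^2I$, with~$\sigma>0$ fixed, and models round-off. The input~$\mb u^i_k$ is zero except at~$s\ge1$ \emph{active} agents, which include those that use observations. In the lower bounds,~$\mb u_k$ may be any function of all observations and all registers up to time~$k$. In the constructions, an active agent runs a linear filter on its own observation and register, and this filter may depend on the network.

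We require the update to be unbiased: there are matrices~$\Theta_i$ with
\begin{equation}\label{unb}
\sum_{j\in\mc N_i}\Phi_{ij}\Theta_j=\Theta_iA,\qquad E_i\Theta_i=I_n .
\end{equation}
Thus~$\Theta_i\mb x_k$ is the nominal content of the register. The errors~$\mb e^i_k\triangleq\mb z^i_k-\Theta_i\mb x_k$, stacked, satisfy
\begin{equation}\label{err}
\mb e_{k+1}=\Phi\mb e_k+\mb u_k+\mb d_k-\Theta\mb v_k ,
\end{equation}
and performance is measured by
\begin{equation*}
\mse\triangleq\limsup_{k\to\infty}\frac1N\,\mathbb E\|\mb e_k\|^2 .
\end{equation*}
Auxiliary entries of the registers count in this error, so they may not hide unstable modes. We study two classes of designs.
\begin{enumerate}[(i)]
\item A \emph{consensus design} has~$\Phi=I_N\otimes F+W\otimes G$, where~$W$ is a symmetric stochastic matrix supported on the network. The matrices~$F,G,\Theta_i,E_i$ depend on neither~$i$ nor~$N$.
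\item A \emph{local design} on a template~$\XX$ has~$\Phi=\Phi_\GG$ for a fixed typed matrix, with~$\Theta_i,E_i$ depending only on the type of~$i$.
\end{enumerate}
Since~$\Theta_i$ is injective,~\eqref{unb} gives, in the two cases,
\begin{equation}\label{im}
\rho(F+G)\ge a,\qquad \rho(\Phi_\XX)\ge a .
\end{equation}

\begin{defn}[Network tracking capacity]
A design \emph{tracks} on a sequence of networks if, wherever the sensors are placed, a bounded number of active agents can ensure~$\mse\le N^{O(1)}$. For a class of designs, the NTC of a family of sequences is the supremum of all~$C$ such that each observable system with~$a<C$ is tracked on the whole family by a single design.
\end{defn}

A bound independent of~$N$ would be too much to ask. The estimate of an agent at distance~$t$ from the active agents is independent of~$\mb v_{k-1-t}$. If~$\mb v_k$ has a nonsingular covariance, the MSE of this agent is at least~$ca^{2t}$. With bounded degree and bounded~$s$, most agents have~$t\ge c\log N$.

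\subsection{Special cases}
\subsubsection{Consensus and innovations} With symmetric weights, the estimators of~\cite{kj} and~\cite{pm} are consensus designs with~$F=0$ and~$G=A$. The innovation term, or the output of the dynamic compensator, is the input~$\mb u^i_k$.

\subsubsection{Rules based on a bounded view} Suppose that each agent computes its matrices from a ball of fixed radius, labeled with port numbers and locally unique identifiers. Label a template of large girth and copy the labels to its covers. Agents of the same type then have the same view, so the rule is a local design.

\subsubsection{Sensors at every agent} Both converses remain valid if the other agents add a term~$K_i\mb y^i_k$ to~\eqref{est}, and~$K_iH_i$ to the left of the first identity in~\eqref{unb}, provided that they are all blind to one eigenvector of~$A$ whose eigenvalue has modulus~$a$. Applying that identity to the eigenvector recovers~\eqref{im}, and the extra noise is independent of~$\mb d$. The proofs use nothing else.

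\section{Performance limits}\label{perf}
Fix~$\eta\in(0,1)$ and let~$\langle\cdot\rangle$ be the average over the circle~$|w|=\eta$. For a square matrix~$\Phi$ with eigenvalues~$\lambda_j$, Jensen's formula gives
\begin{equation*}
h(\Phi)\triangleq\sum_j\log^+(\eta|\lambda_j|)=\big\langle\log|\det(I-w\Phi)|\big\rangle .
\end{equation*}
Define
\begin{equation*}
\Psi(\Phi)\triangleq\max\Big\{h(\Phi),\ \big\langle\log^+\|(I-w\Phi)^{-1}\|\big\rangle\Big\}.
\end{equation*}
The first lemma shows that a few active agents cannot compensate for a large~$\Psi$.

\begin{lem}\label{bode}
Let~$1+\|\Phi\|\le\kappa$. For every choice of~$s$ active agents and of their inputs,
\begin{equation*}
\mse\ge\frac{\sigma^2(1-\eta^2)}{\kappa^2N}\exp\Big(\frac{2\Psi(\Phi)}{sm+1}\Big).
\end{equation*}
\end{lem}
\begin{IEEEproof}
Assume~$\mse<\infty$, and put~$T_j^{(k)}=\sigma^{-2}\mathbb E[\mb e_k\mb d_{k-j}^T]$ for large~$k$ and~$1\le j\le k$. The entries of the vectors~$\mb d_{k-j}/\sigma$ are orthonormal random variables, so Bessel's inequality gives~$\sum_j\|T_j^{(k)}\|_F^2\le\sigma^{-2}\mathbb E\|\mb e_k\|^2$. By~\eqref{err}, we have~$T_1^{(k)}=I$, and for~$j\ge2$ the matrix~$T_j^{(k+1)}-\Phi T_{j-1}^{(k)}$ vanishes outside the rows of the active agents.

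Average over~$K<k\le2K$, and let~$K\to\infty$ along a subsequence on which the average converges for every~$j$. The limits~$T_j$ satisfy the same relations, and~$\sum_j\|T_j\|_F^2\le N\mse/\sigma^2$. Hence~$T(w)=\sum_{j\ge1}T_jw^{j-1}$ is analytic for~$|w|<1$, with~$T(0)=I$ and
\begin{equation*}
\|T(w)\|\le\beta\triangleq\Big(\frac{N\,\mse}{\sigma^2(1-\eta^2)}\Big)^{1/2},\qquad |w|\le\eta .
\end{equation*}
In particular,~$\beta\ge1$. Let~$Q(w)=(I-w\Phi)T(w)$. Then~$Q(0)=I$, $\|Q\|\le\kappa\beta$, and~$Q-I$ has rank at most~$sm$. At most~$sm$ singular values of~$Q$ exceed one, so
\begin{equation*}
|\det Q|\le(\kappa\beta)^{sm},\qquad \|Q^{-1}\|\le(\kappa\beta)^{sm}/|\det Q| .
\end{equation*}
By subharmonicity,~$\langle\log|\det T|\rangle\ge0$. Therefore
\begin{equation*}
0\le h(\Phi)\le\langle\log|\det Q|\rangle\le sm\log(\kappa\beta).
\end{equation*}
Since~$(I-w\Phi)^{-1}=TQ^{-1}$ outside finitely many points of the circle,
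\begin{equation*}
\log^+\|(I-w\Phi)^{-1}\|\le\log\beta+sm\log(\kappa\beta)-\log|\det Q| ,
\end{equation*}
where we used that the right-hand side is nonnegative. Averaging yields~$\Psi(\Phi)\le(sm+1)\log(\kappa\beta)$, which is the claim.
\end{IEEEproof}

The second lemma shows that, when~$\Psi$ is small, traces are insensitive to perturbations of low rank. The bound does not involve the dimension.

\begin{lem}\label{trace}
Let~$\Phi,\Phi'$ have norms at most~$\kappa$, where~$\kappa\ge1$, and let~$\Phi-\Phi'$ have rank at most~$\varrho$. For all~$k\ge1$,
\begin{equation*}
\eta^k\big|\tr\Phi^k-\tr\Phi'^k\big|\le2k(\varrho+\kappa^k)\big(\Psi(\Phi)+\Psi(\Phi')+\log3\kappa\big).
\end{equation*}
\end{lem}
\begin{IEEEproof}
The~$k$th Fourier coefficient of~$\theta\mapsto\log|1-\mu e^{i\theta}|$ is~$-\mu^k/(2k)$ if~$|\mu|\le1$, and~$-\bar\mu^{-k}/(2k)$ if~$|\mu|>1$. In the second case,
\begin{equation*}
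|\mu^k-\bar\mu^{-k}|=|\mu|^k-|\mu|^{-k}\le2k|\mu|^k\log|\mu| .
\end{equation*}
Apply this with~$\mu=\eta\lambda_j$ to the eigenvalues of both matrices. For~$f(w)=\det(I-w\Phi')/\det(I-w\Phi)$, we obtain
\begin{equation*}
\eta^k\big|\tr\Phi^k-\tr\Phi'^k\big|\le2k\big\langle\big|\log|f|\big|\big\rangle+2k\kappa^k\big(h(\Phi)+h(\Phi')\big).
\end{equation*}
Now~$f=\det\big(I+w(I-w\Phi)^{-1}(\Phi-\Phi')\big)$, so the rank condition gives
\begin{equation*}
\log|f|\le\varrho\big(\log3\kappa+\log^+\|(I-w\Phi)^{-1}\|\big).
\end{equation*}
Exchanging~$\Phi$ and~$\Phi'$ bounds~$-\log|f|$ in the same way, and the lemma follows.
\end{IEEEproof}

\section{Estimator design}\label{des}
Both constructions start from an \emph{averaging matrix}~$P$. Its indices, called sites, are divided among the agents, each agent holding at least one and a bounded number of them. It couples only sites of equal or adjacent agents, has bounded norm, and satisfies~$P\mb 1=\mb 1$ and~$\pi^TP=\pi^T$ for a probability vector~$\pi$ with entries at least~$c/N$. Given fixed matrices~$F_0,G_0$ and a vector~$\theta$ with~$(F_0+G_0)\theta=\theta$ and~$\theta_1=1$, set
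\begin{equation}\label{kron}
\Lambda=I\otimes F_0+P\otimes G_0,\qquad \Phi=\Lambda\otimes A .
\end{equation}
Each site then stores several~$n$-vectors, with nominal value~$\theta\otimes\mb x_k$, and the first of them is an estimate. Condition~\eqref{unb} holds. Let~$\mc Z$ be the invariant subspace of vectors whose~$\pi$-weighted average over the sites is zero.

\begin{lem}\label{ach}
Suppose that~$\|\Lambda^t|_{\mc Z}\|\le c\,\vartheta^t$ for all~$t$ and all large~$N$, where~$\vartheta a<1$. Then the design~\eqref{kron} tracks, with the sensors as its only active agents.
\end{lem}
\begin{IEEEproof}
We use the multi-sensor observable decomposition of~\cite{ms}. Number the sensors, and choose coordinates~$\mb x=(\mb x[1],\mb x[2],\ldots)$ in which the unobservable subspace of the first~$j$ sensors is~$\{\mb x[1]=\cdots=\mb x[j]=0\}$. Then~$A$ is block lower triangular, sensor~$j$ depends only on blocks~$1,\ldots,j$, and the diagonal pair~$(A_{jj},H_{jj})$ is observable. At most~$n$ blocks are nonempty. Sensor~$j$ writes an input~$\mb u_k$ into block~$j$ at one of its sites,~$o$, and nowhere else.

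Call a process \emph{moderate} if the limit superior of its second moment is~$N^{O(1)}$. Let~$\mb e[j]$ collect block~$j$ of all the errors, and assume by induction that~$\mb e[1],\ldots,\mb e[j-1]$ are moderate. With~$\delta_o$ the unit vector at~$o$,
\begin{equation*}
\mb e_{k+1}[j]=(\Lambda\otimes A_{jj})\mb e_k[j]+\delta_o\otimes\mb u_k+\mb w_k ,
\end{equation*}
where~$\mb w$ is moderate and does not depend on~$\mb u$. Sensor~$j$ runs a Luenberger observer for~$\mb x[j]$, substituting its own estimates for the earlier blocks. This observer has a moderate error. By comparing it with its register, the sensor learns~$\mb e^o_k[j]$ up to a moderate error that does not depend on~$\mb u$.

Write~$\mb e[j]=\mb 1\otimes\mu+\mb e^\perp$, where~$\mu$ is the~$\pi$-weighted average, and split~$\mb w$ in the same way. With~$\Gamma=(F_0+G_0)\otimes A_{jj}$,
\begin{align*}
\mu_{k+1}&=\Gamma\mu_k+\pi_o\mb u_k+\overline{\mb w}_k,\\
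\mb e^\perp_{k+1}&=(\Lambda\otimes A_{jj})\mb e^\perp_k+(\delta_o-\pi_o\mb 1)\otimes\mb u_k+\mb w^\perp_k .
\end{align*}
The second recursion is exponentially stable, uniformly in~$N$. The sensor simulates it without the term~$\mb w^\perp$, and the simulation error is moderate for every~$\mb u$. Subtracting the simulated value at~$o$ from its estimate of~$\mb e^o_k[j]$, the sensor obtains~$\mu_k+\mb n_k$, with~$\mb n$ moderate. It applies
\begin{equation*}
\mb u_k=-\pi_o^{-1}\Gamma(\mu_k+\mb n_k).
\end{equation*}
Then~$\mu_{k+1}=-\Gamma\mb n_k+\overline{\mb w}_k$ is moderate. Since~$\pi_o^{-1}=O(N)$, so are~$\mb u$ and~$\mb e^\perp$. This completes the induction.
\end{IEEEproof}

\begin{lem}\label{pipe}
Let~$q$ be a fixed real polynomial of degree at most~$L$, where~$L\ge1$, with~$q(1)=1$. Suppose that, for large~$N$, the norm of~$q(P)$ on~$\{f:\pi^Tf=0\}$ is at most~$\vartheta^L$, where~$\vartheta>0$ and~$\vartheta a<1$. Then a design of the form~\eqref{kron}, with~$F_0,G_0$ determined by~$q$ and~$L$, tracks.
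\end{lem}
\begin{IEEEproof}
Write~$q(\lambda)=\sum_lq_l\lambda^l$. Let each site store~$\alpha_0,\ldots,\alpha_{L-1}$ and~$\beta_1,\ldots,\beta_{L-1}$, and abbreviate~$\beta_0=q_0\alpha_0$. Define~$\Lambda$ by
\begin{equation*}
\alpha_l^+=P\alpha_{l-1},\quad \beta_l^+=\beta_{l-1}+q_lP\alpha_{l-1}\quad(1\le l<L),\qquad \alpha_0^+=\beta_{L-1}+q_LP\alpha_{L-1}.
\end{equation*}
This has the form in~\eqref{kron}, and~$\alpha_l=1$, $\beta_l=q_0+\cdots+q_l$ is the required fixed vector. Along any trajectory,~$\alpha_0(k+L)=q(P)\alpha_0(k)$. After~$L$ steps, the other variables are bounded linear functions of the last~$L$ values of~$\alpha_0$. Hence Lemma~\ref{ach} applies.
\end{IEEEproof}

\section{Capacity of consensus designs}\label{cons}
For a compact set~$\Sigma\subseteq[-1,1]$, let~$C(\Sigma)\in[1,\infty]$ be the least~$C$ such that
\begin{equation}\label{green}
|q(1)|\le C^L\max_{\lambda\in\Sigma}|q(\lambda)|
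\end{equation}
for all~$L\ge1$ and all real polynomials~$q$ of degree at most~$L$. If~$1\notin\Sigma$ and~$\Sigma$ has positive logarithmic capacity, then~$\log C(\Sigma)$ is the Green's function of the complement of~$\Sigma$, evaluated at~$1$~\cite{dtt}. Chebyshev polynomials give~$C([-b,b])=(1+\sqrt{1-b^2})/b$.

\begin{theorem}\label{th_cons}
Let the empirical eigenvalue distributions of the symmetric stochastic matrices~$W=W_N$ converge weakly to a measure~$\nu$ with support~$\Sigma$.
\begin{enumerate}[(i)]
\item If~$a<C(\Sigma)$, there is a consensus design, depending only on~$A$ and~$\Sigma$, that tracks whenever all eigenvalues of~$W$ on~$\mb 1^\perp$ lie within~$o(1)$ of~$\Sigma$.
\item If~$a>C(\Sigma)$, then for every consensus design there is~$c>0$ such that, for large~$N$ and every choice of~$s$ active agents and of their inputs,
\begin{equation*}
\mse\ge\frac{c\,\sigma^2}{N}\exp(cN/s).
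\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) There are~$L$ and~$q$ with~$q(1)=1$ and~$a^L\max_\Sigma|q|<1$. The inequality persists on a neighborhood of~$\Sigma$. Apply Lemma~\ref{pipe} with~$P=W$ and~$\pi=\mb 1/N$.

(ii) For real unit vectors~$f,f'$, the function~$f^T(F+\lambda G)^tf'$ is a polynomial of degree at most~$t$. By~\eqref{green},
\begin{equation*}
\|(F+G)^t\|\le C(\Sigma)^t\max_{\lambda\in\Sigma}\|(F+\lambda G)^t\| .
\end{equation*}
Let~$\vartheta>\max_\Sigma\rho(F+\lambda G)$. The resolvent of~$F+\lambda G$ is bounded on the circle of radius~$\vartheta$, uniformly in~$\lambda\in\Sigma$. By Cauchy's formula, the maximum above is~$O(\vartheta^t)$. Together with~\eqref{im}, this gives
\begin{equation*}
a\le\rho(F+G)\le C(\Sigma)\max_{\lambda\in\Sigma}\rho(F+\lambda G).
\end{equation*}
Hence~$\rho(F+\lambda_0G)>1$ for some~$\lambda_0\in\Sigma$. Choose~$\eta<1$ with~$\eta\rho(F+\lambda_0G)>1$. The function~$\lambda\mapsto h(F+\lambda G)$ is continuous, nonnegative, and positive at~$\lambda_0$. Diagonalizing~$W$, we find
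\begin{equation*}
\frac1Nh(\Phi)\longrightarrow\int h(F+\lambda G)\,d\nu(\lambda)>0,
\end{equation*}
and Lemma~\ref{bode} completes the proof.
\end{IEEEproof}

The proof shows that the bound in (ii) holds for any particular design with~$\max_\Sigma\rho(F+\lambda G)>1$. The next lemma bounds the threshold for every choice of symmetric weights.

\begin{lem}\label{vol}
If every ball of radius~$t$ in the networks of Theorem~\ref{th_cons} has at most~$b_t$ agents, then~$C(\Sigma)^2\le\limsup_tb_t^{1/t}$.
\end{lem}
\begin{IEEEproof}
Let~$q(1)=1$ and~$\deg q\le L$. Each row of~$q(W)^j$ sums to one and has at most~$b_{jL}$ nonzero entries. By the Cauchy--Schwarz inequality,~$N^{-1}\tr q(W)^{2j}\ge1/b_{jL}$. Letting~$N\to\infty$ gives~$\max_\Sigma|q|^{2j}\ge1/b_{jL}$. Take the~$(jL)$th root and let~$j\to\infty$.
\end{IEEEproof}

\section{Capacity of local designs}\label{loc}
One might hope to beat the square root in Lemma~\ref{vol} with directed weights, matrix weights, or specialized agents. Our main result shows that no local design can guarantee this, even on optimal expanders.

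\begin{theorem}\label{th_loc}
Let~$\XX$ be a template with growth rate~$g$.
\begin{enumerate}[(i)]
\item If~$a<\sqrt g$, there is a local design, depending only on~$A$ and~$\XX$, that tracks on every optimally expanding sequence of covers of~$\XX$.
\item Let~$a>\sqrt g$. For every local design and every tree-like sequence of covers~$\GG_N$, there is~$c>0$ with the following property. For any~$D_N\to\infty$ with~$D_N\le N$, one can replace at most~$D_N$ links of~$\GG_N$ to obtain covers~$\GG'_N$ on which, for large~$N$ and every choice of~$s$ active agents and of their inputs,
\begin{equation*}
\mse\ge\frac{c\,\sigma^2}{N}\exp\big(D_N^{\,c}/s\big).
\end{equation*}
If~$\GG_N$ is optimally expanding, so is~$\GG'_N$.
\end{enumerate}
In particular, for local designs, the NTC of the optimally expanding covers of~$\XX$ equals~$\sqrt g$.
\end{theorem}

For bounded~$s$, replacing~$(\log N)^{2/c}$ links already makes the error superpolynomial. The last assertion follows from (i), (ii), and the existence of tree-like, optimally expanding sequences.

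\subsection{Proof of Theorem~\ref{th_loc}(i)}
Take the darts as sites. Let~$\varphi$ be the diagonal matrix obtained by copying the positive right Perron vector of~$\mc B_\XX$ to the cover, and set~$P=g^{-1}\varphi^{-1}\mc B\varphi$. This is a typed stochastic matrix. Copying the left Perron vector of~$P_\XX$ and normalizing gives a stationary vector~$\pi$ with entries at least~$c/N$. Thus~$P$ is an averaging matrix.

The eigenvalue~$1$ of~$P_\XX$ is simple. Let~$q_*$ be the characteristic polynomial of~$P_\XX$ divided by~$\lambda-1$, scaled so that~$q_*(1)=1$. Put~$q(\lambda)=\lambda^tq_*(\lambda)$ and~$L=t+\deg q_*$.

The space~$\{f:\pi^Tf=0\}$ is the orthogonal sum of the new vectors and of the vectors in it that are constant on each type. On the second summand,~$q_*(P)=0$ by the Cayley--Hamilton theorem. On the first,~\eqref{opt} gives
\begin{equation*}
\limsup_{N\to\infty}\big\|q(P)|_{\rm new}\big\|\le c\,g^{-t}\|\mc B_\TT^t\| ,
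\end{equation*}
where~$c$ does not depend on~$t$. By~\eqref{afh} and~$a<\sqrt g$, the product of the right-hand side with~$a^L$ tends to zero as~$t\to\infty$. Fix a large~$t$ and apply Lemma~\ref{pipe}.\hfill$\blacksquare$

\subsection{Closed walks and switches}
Fix a local design, and let~$\kappa=1+(\Delta+1)\max\|\Phi_{pp'}\|$. Then~$1+\|\Phi_\GG\|\le\kappa$ on every cover. From now on,~$k$ is a large integer.

The trace of~$\Phi_\GG^k$ is a sum over closed walks~$(i_0,\ldots,i_k=i_0)$, which may pause at a vertex. The \emph{weight} of such a walk is~$\tr(\Phi_{i_0i_1}\cdots\Phi_{i_{k-1}i_k})$ and depends only on the types visited. The walks from one agent have total absolute weight at most~$m\kappa^k$.

Delete pauses and backtracks cyclically from a closed walk in~$\XX$. Either nothing remains, and the walk is \emph{contractible}, or a power of a unique \emph{prime} remains. A prime is a cyclically non-backtracking closed walk that is not a proper power, taken up to rotation and reversal. Its length is at least three. Among the closed walks of length~$k$ in~$\XX$, let~$\tau_0$ be the total weight of the contractible ones, and~$\tau(\gamma)$ that of the ones belonging to the prime~$\gamma$. Then
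\begin{equation}\label{trX}
\tr\Phi_\XX^k=\tau_0+\sum_\gamma\tau(\gamma).
\end{equation}
The contractible closed walks of a cover are exactly the lifts of those of~$\XX$. Therefore
\begin{equation}\label{trG}
\tr\Phi_\GG^k=\frac N{|\XX|}\tau_0+(\mbox{weight of the non-contractible closed walks in }\GG).
\end{equation}

A \emph{switch} takes two darts~$(i,j)$ and~$(i',j')$ with the same pair of types, and replaces their links by~$\{i,j'\}$ and~$\{i',j\}$. The result is again a cover. Only the rows of four agents change, so~$\Phi_\GG$ changes by a matrix of rank at most~$4m$.

For each prime~$\gamma$ of length~$\ell\le k$, fix an~$\ell$-periodic sequence of types~$(p_t)_{t\in\mathbb Z}$ that represents it, and call~$(p_0,p_1)$ its \emph{anchor}. A \emph{cell} for this anchor is a pair of balls of radius~$2k$, both trees, whose centers~$o,o'$ have type~$p_0$ and are more than~$4k+1$ apart. All cells for one anchor are isomorphic as typed graphs. Lift~$(p_t)$ to a walk~$(i_t)$ with~$i_0=o$, and let~$\ell'=\lfloor\ell/2\rfloor$. We use two operations on a cell.
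\begin{itemize}
\item \emph{Planting}~$\gamma$ switches its left dart~$(i_{-\ell'},i_{-\ell'+1})$ with its right dart~$(i_{\ell-\ell'},i_{\ell-\ell'+1})$.
\item \emph{Cutting} switches the central dart~$(i_0,i_1)$ with the dart of the same types that starts at~$o'$.
\end{itemize}
All the links involved lie within distance~$k/2+2$ of a center. A closed walk of length~$k$ that uses a removed or an added link therefore stays in the cell. Before rewiring, the cell is a forest. By~\eqref{trG}, the change in~$\tr\Phi_\GG^k$ is thus the total weight of the non-contractible closed walks in the rewired cell. It is the same for all cells with the given anchor, and the changes from well-separated cells add.

\begin{lem}\label{one}
Planting~$\gamma$ changes~$\tr\Phi_\GG^k$ by~$\tau(\gamma)$. Cutting, either alone or together with planting one prime, leaves the original trace unchanged.
\end{lem}
\begin{IEEEproof}
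Planting closes the path~$i_{-\ell'+1},\ldots,i_{\ell-\ell'}$ into a cycle, and joins the two outer parts of the first tree to each other. The cell then has exactly one cycle, which projects once onto~$\gamma$. Every non-contractible closed walk in the cell winds around this cycle, so it projects to a walk counted in~$\tau(\gamma)$.

Conversely, a walk counted in~$\tau(\gamma)$ is homotopic, with fixed endpoints, to~$\alpha\gamma_0^j\alpha^{-1}$. Here~$\alpha$ is a path, and~$\gamma_0$ is~$\gamma$ read from some point in some direction. A lift of the walk is closed and winds around the planted cycle exactly when the lift of~$\alpha$ ends at a point from which the cycle reads~$\gamma_0$. There is exactly one such point, because a prime has no rotational symmetry, and a reflection symmetry would force a backtrack or a loop. Projection is therefore a weight-preserving bijection.

Cutting alone turns two trees into two trees. After planting, it opens the cycle at~$(i_0,i_1)$ and attaches the two ends to the two different parts of the second tree. In both cases the cell is a forest.
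\end{IEEEproof}

The next lemma makes one switch remove many cycles at once. It is the source of the square root. Let~$R=\lfloor\sqrt k\rfloor$. Call a rewiring \emph{sparse} if the agents within distance~$3R$ of the switched links induce, in the rewired network, a graph whose components have at most one cycle each.

\begin{lem}\label{many}
Suppose that~$\sum_\gamma|\tau(\gamma)|\ge ca^k$. For some anchor, there are two sparse rewirings of a cell that differ from each other by one switch, and whose traces differ by at least
\begin{equation*}
(a/\sqrt g)^k\,e^{-o(k)} .
\end{equation*}
\end{lem}
\begin{IEEEproof}
Sort the primes by length, anchor, and the sign of~$\tau(\gamma)$. There are~$O(k)$ classes, so one class~$\mc C$, of length~$\ell$, has~$\sum_{\gamma\in\mc C}|\tau(\gamma)|\ge ca^k/k$.

If~$\ell\le k/2$, then~$\mc C$ has~$O(g^{k/2})$ members. One of them has~$|\tau(\gamma)|\ge c(a/\sqrt g)^k/k$. Compare planting this prime with doing nothing, and use Lemma~\ref{one}.

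Now let~$\ell>k/2$. Say that two members of~$\mc C$ \emph{conflict} if their left darts, or their right darts, are within distance~$7R$. A member is determined by its two darts. Given one of them, there are~$O(g^{k/2})$ choices for the other. Each member thus conflicts with~$O(\Delta^{7R}g^{k/2})$ members. Repeatedly select a member with the largest~$|\tau|$ and discard those in conflict with it. This produces a conflict-free set~$\mc I$ with
\begin{equation}\label{greedy}
\Big|\sum_{\gamma\in\mc I}\tau(\gamma)\Big|\ge\frac{c\,a^k}{k\,\Delta^{7R}g^{k/2}} .
\end{equation}
The left and right darts lie on opposite sides of the central dart, at distance at least~$k/4-2$ from it. For large~$k$, all darts used in planting members of~$\mc I$ or in cutting are therefore more than~$7R$ apart. Their~$3R$-neighborhoods are disjoint, non-adjacent trees, and each switch turns two such trees into two trees. Hence any combination of these switches can be performed, and it is sparse.

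Planting several primes creates further cycles, whose weights might cancel the sum in~\eqref{greedy}. To avoid this, we plant a subset. For~$J\subseteq\mc I$, let~$\chi(J)$ be the trace after planting~$J$, minus the trace after planting~$J$ and cutting. By Lemma~\ref{one}, we have~$\chi(\emptyset)=0$ and~$\chi(\{\gamma\})=\tau(\gamma)$.

Put each member of~$\mc I$ in~$J$ independently with probability~$\xi$, and let~$f(\xi)=\mathbb E\chi(J)$. Whether a given closed walk of length~$k$ is present depends on at most~$k$ of these choices. Thus~$f$ is a polynomial of degree at most~$k$, and
\begin{equation*}
f'(0)=\sum_{\gamma\in\mc I}\big(\chi(\{\gamma\})-\chi(\emptyset)\big)=\sum_{\gamma\in\mc I}\tau(\gamma).
\end{equation*}
Markov's inequality for polynomials states that~$|f'(0)|\le2k^2\max_{[0,1]}|f|$. Hence some~$J$ has~$|\chi(J)|\ge|f'(0)|/(2k^2)$, and the lemma follows from~\eqref{greedy}.
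\end{IEEEproof}

\subsection{Expansion after rewiring}
\begin{lem}\label{keep}
Let~$\GG'_N$ arise from an optimally expanding sequence~$\GG_N$ by sparse rewirings, with~$R\to\infty$. If only~$o(N)$ agents lie within distance~$3R$ of the switched links, then~$\GG'_N$ is optimally expanding.
\end{lem}
\begin{IEEEproof}
Fix any typed matrix and any~$t$, and let~$K,K',K_\TT$ be its~$t$th powers on~$\GG_N,\GG'_N,\TT$. The distance~$d(i)$ from agent~$i$ to the endpoints of the switched links is the same in both networks. Let~$\phi(i)$ equal~$0$ for~$d(i)\le R$, equal~$\pi/2$ for~$d(i)\ge2R$, and be linear in~$d(i)$ in between. Let~$Y_0$ and~$Y_1$ denote multiplication by~$\sin\phi$ and~$\cos\phi$. Since~$K'$ has bounded entries and range~$t$, its commutators with~$Y_0$ and~$Y_1$ have norm~$O(1/R)$. Uniformly over new unit vectors~$f$,
\begin{equation*}
\|K'f\|^2=\|Y_0K'f\|^2+\|Y_1K'f\|^2=\|K'Y_0f\|^2+\|K'Y_1f\|^2+o(1).
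\end{equation*}

For~$R>t$, we have~$K'Y_0f=KY_0f$. The vector~$Y_0f-f$ is supported on~$o(N)$ agents, so~$Y_0f$ is within~$o(1)$ of a new vector. By~\eqref{opt},~$\|K'Y_0f\|\le\|K_\TT\|\|Y_0f\|+o(1)$.

The vector~$K'Y_1f$ is computed inside the region~$d\le3R$. By attaching trees, each component of this region extends to a cover of~$\XX$ with at most one cycle. Such a cover is~$\TT$ or a quotient of~$\TT$ by an infinite cyclic group. The norm on the quotient is at most~$\|K_\TT\|$, as one sees by lifting a finitely supported vector to~$j$ consecutive periods and letting~$j\to\infty$. Hence~$\|K'Y_1f\|\le\|K_\TT\|\|Y_1f\|$. Since~$\|Y_0f\|^2+\|Y_1f\|^2=1$, we obtain~$\|K'f\|\le\|K_\TT\|+o(1)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th_loc}(ii)}
Fix~$\eta<1$ with~$\eta a>\sqrt g$. Suppose that~$\Phi_\XX$ has~$b$ distinct nonzero eigenvalues. Inverting a Vandermonde matrix expresses the~$j$th power of each of them as a fixed linear combination of~$\tr\Phi_\XX^j,\ldots,\tr\Phi_\XX^{j+b-1}$. By~\eqref{im}, every~$b$ consecutive positive integers therefore include a~$k$ with
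\begin{equation}\label{big}
|\tr\Phi_\XX^k|\ge c_1a^k ,
\end{equation}
where~$c_1>0$ is fixed. Choose such a~$k=c_0\log D_N+O(1)$, and let~$M=\lceil\kappa^k\rceil$. If~$c_0>0$ is small enough and~$N$ is large, all but~$\sqrt N$ agents have a tree as their ball of radius~$2k$, and
\begin{equation}\label{room}
2M\Delta^{4k+2}\le D_N^{1/4}\le N^{1/4}.
\end{equation}
By~\eqref{trX} and~\eqref{big}, one of the following two cases occurs.

\emph{Case 1}:~$|\tau_0|\ge c_1a^k/2$. Non-contractible closed walks of length~$k$ start from at most~$\sqrt N$ agents. Their total weight is at most~$m\kappa^k\sqrt N\le mN^{3/4}$ in absolute value. By~\eqref{trG},~$|\tr\Phi_{\GG_N}^k|\ge cNa^k$. Apply Lemma~\ref{trace} with~$\Phi'=0$ and~$\varrho=mN$. Since~$\Psi(0)=0$,
\begin{equation*}
\Psi(\Phi_{\GG_N})\ge c(\eta a)^k/k-\log3\kappa .
\end{equation*}
We take~$\GG'_N=\GG_N$.

\emph{Case 2}:~$\sum_\gamma|\tau(\gamma)|\ge c_1a^k/2$. Take the anchor given by Lemma~\ref{many}. By~\eqref{room}, we can greedily choose~$2M$ agents of type~$p_0$ that have tree balls and are pairwise more than~$4k+1$ apart. They define~$M$ cells. Form one network by applying the first rewiring of Lemma~\ref{many} in every cell, and another by applying the second. Their matrices~$\Phi,\Phi'$ differ by rank at most~$4mM$. Lemma~\ref{trace} and~$\kappa^k\le M$ give
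\begin{equation*}
M(\eta a/\sqrt g)^ke^{-o(k)}\le2k(4m+1)M\big(\Psi(\Phi)+\Psi(\Phi')+\log3\kappa\big).
\end{equation*}
Let~$\GG'_N$ be the network with the larger~$\Psi$. By~\eqref{room}, the cells contain at most~$D_N^{1/4}$ agents and links. Hence at most~$D_N$ links have been replaced, and Lemma~\ref{keep} applies if~$\GG_N$ is optimally expanding.

In both cases,
\begin{equation*}
\Psi(\Phi_{\GG'_N})\ge(\eta a/\sqrt g)^ke^{-o(k)}\ge m\,D_N^{\,c}
\end{equation*}
for some~$c>0$ and all large~$N$. Lemma~\ref{bode} completes the proof.\hfill$\blacksquare$

\section{Illustration}\label{exam}
\subsection{Random regular networks}
Let~$\GG$ be a uniformly random~$\Delta$-regular graph with~$\Delta\ge3$, and let~$W$ be its adjacency matrix divided by~$\Delta$. The limiting eigenvalue distribution has support~$\Sigma=[-b,b]$, where~$b=2\sqrt{\Delta-1}/\Delta$~\cite{mckay}. By Friedman's theorem~\cite{bord}, there are no outliers with probability tending to one. Three thresholds can now be compared.
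\begin{enumerate}[(i)]
\item The two-norm NTC of~\cite{kj} is the reciprocal of the least norm of a matrix that agrees with~$W'\otimes I_n$, for a stochastic~$W'$, outside the rows of the active agents. Testing on~$\mb 1\otimes\mb x$ shows that it is at most~$(1-s/N)^{-1/2}$, which tends to one.
\item The design~$F=0$, $G=A$, with unrestricted compensation at the sensors, has threshold~$1/b=\Delta/(2\sqrt{\Delta-1})$. This follows from Lemma~\ref{ach} and the remark after Theorem~\ref{th_cons}.
\item The best consensus design has threshold~$C(\Sigma)=\sqrt{\Delta-1}$.
\end{enumerate}
For~$\Delta=10$, the three values are~$1$, $5/3$, and~$3$. The last is reached with one additional stored vector:
\begin{equation*}
\widehat{\mb x}^i_{k+1}=\frac{A}{\Delta-1}\Big(\sum_{j\sim i}\widehat{\mb x}^j_k-\widetilde{\mb x}^i_k\Big),\qquad \widetilde{\mb x}^i_{k+1}=A\widehat{\mb x}^i_k ,
\end{equation*}
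where inputs and noise are omitted. Indeed, the eigenvalues of~$F_0+\lambda G_0$ solve~$(\Delta-1)\mu^2-\Delta\lambda\mu+1=0$. They have modulus~$1/\sqrt{\Delta-1}$ for all~$\lambda\in\Sigma$, so Lemma~\ref{ach} applies when~$a<\sqrt{\Delta-1}$. By Lemma~\ref{vol}, no symmetric weights on any network of maximum degree~$\Delta$ give a larger threshold.

\subsection{Other topologies}
The~$m$-circulant graphs of~\cite{kj}, with fixed degree, and grids of fixed dimension have polynomial volume growth. Lemma~\ref{vol} gives~$C(\Sigma)=1$. With bounded~$s$, every consensus design on them has MSE exponential in~$N$ as soon as~$a>1$. For a complete bipartite template with degrees~$\Delta_1,\Delta_2\ge3$, Theorem~\ref{th_loc} gives the capacity~$((\Delta_1-1)(\Delta_2-1))^{1/4}$.

\subsection{Global design}
The restriction to local design is essential. Suppose that one sensor observes the whole state, and that every other agent multiplies by~$A$ the estimate of its parent in a shortest-path tree rooted at the sensor. On a network of diameter~$O(\log N)$, the MSE is polynomial for every~$a$. This rule requires each agent to know in which direction the sensor lies. The estimators of~\cite{ms,bc14} also have weights that depend on the position of the sensors, and they fall outside both classes.

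\section{Conclusions}\label{conc}
For locally designed linear estimators with few active agents and noisy registers, the tracking capacity proposed in~\cite{kj} is a sharp threshold between polynomial and superpolynomial error. It is expressed in terms of the spectral radius of the system. It equals~$C(\Sigma)$ for symmetric consensus without spectral outliers, and~$\sqrt g$ for arbitrary local designs on optimally expanding covers. On regular expanders, two stored vectors per agent attain it.

Some questions remain open. For non-symmetric designs, our converse holds after rewiring. We do not know whether it holds on a typical random cover, or whether~$\exp(N^c)$ can be improved to~$\exp(cN)$. The results also do not cover networks in which the non-active agents are nonlinear, time-varying, or have memory that grows with~$N$.

\begin{thebibliography}{99}
\bibitem{kj} U. A. Khan and A. Jadbabaie, ``Networked estimation under information constraints,'' arXiv:1111.4580, 2011.
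\bibitem{dm} S. Das and J. M. F. Moura, ``Consensus+innovations distributed Kalman filter with optimized gains,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{pm} S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017. See also arXiv:1401.0926.
\bibitem{ms} A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{bc14} G. Battistelli and L. Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{fv} G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, ``Distributed observer design for discrete-time LTI systems via Jordan canonical form,'' arXiv:2605.00210, 2026.
\bibitem{zhao} R. Zhao, G. Yang, J. Fleming, and B. Chen, ``Distributed state estimation for discrete-time LTI systems: The design trilemma and a novel framework,'' arXiv:2603.20144, 2026.
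\bibitem{bjmp} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{tbs} E. Tegling, B. Bamieh, and H. Sandberg, ``Localized high-order consensus destabilizes large-scale networks,'' arXiv:1907.02465, 2019.
\bibitem{nilli} A. Nilli, ``On the second eigenvalue of a graph,'' \emph{Discrete Math.}, vol. 91, 1991.
\bibitem{bcol} C. Bordenave and B. Collins, ``Eigenvalues of random lifts and polynomials of random permutation matrices,'' \emph{Ann. of Math.}, vol. 190, 2019.
\bibitem{mck} T. McKenzie, ``An Alon--Boppana bound for the non-backtracking operator,'' arXiv:2609.17529, 2026.
\bibitem{bmf} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
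\bibitem{dtt} T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, ``From potential theory to matrix iterations in six steps,'' \emph{SIAM Rev.}, vol. 40, 1998.
\bibitem{bbg} R. Berthier, F. Bach, and P. Gaillard, ``Accelerated gossip in networks of given dimension using Jacobi polynomial iterations,'' \emph{SIAM J. Math. Data Sci.}, vol. 2, 2020.
\bibitem{ang} D. Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1980.
\bibitem{ags} N. Alon, S. Ganguly, and N. Srivastava, ``High-girth near-Ramanujan graphs with localized eigenvectors,'' \emph{Israel J. Math.}, vol. 246, 2021.
\bibitem{alon} N. Alon, ``Explicit expanders of every degree and size,'' \emph{Combinatorica}, vol. 41, 2021.
\bibitem{cgtv} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, ``A new approach to strong convergence,'' arXiv:2405.16026, 2024.
\bibitem{afh} O. Angel, J. Friedman, and S. Hoory, ``The non-backtracking spectrum of the universal cover of a graph,'' \emph{Trans. Amer. Math. Soc.}, vol. 367, 2015.
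\bibitem{mckay} B. D. McKay, ``The expected eigenvalue distribution of a large regular graph,'' \emph{Linear Algebra Appl.}, vol. 40, 1981.
\bibitem{bord} C. Bordenave, ``A new proof of Friedman's second eigenvalue theorem and its extension to random lifts,'' arXiv:1502.04482, 2015.
\end{thebibliography}

\end{document}
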